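# Regularized Newton Steps with Error Control Are Nearly Optimal for Quasi-Self-Concordant Minimization, without Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract**

The regularized Newton step is a linearly implicit Euler step for the gradient flow. We choose its parameter by a local error test and its length by a short bisection. Let $f$ be convex and quasi-self-concordant with a known constant $M$, and let a minimizer lie within distance $R$ of $x_0$. The resulting descent method reaches the accuracy $2^{-m}\|\nabla f(x_0)\|(R+1/M)$ with $O((MRm)^{2/3}+m^2)$ linear solves, and uses no momentum or extrapolation. For large $MR$ and $C\log(MR)\le m\le\sqrt{MR}$, we prove that in high dimension no deterministic method, even one that reads all derivatives along a whole line at each step, can improve its number of steps by more than a factor $O(\log^{2/3}(MR))$. The Armijo-controlled Runge-Kutta method LRKOPT can need $\Omega(MR)$ iterations on the same class.

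*Mathematics subject classification:* 65K05, 90C25, 90C60, 65L06.

*Key words:* Regularized Newton method, Gradient flow, Step size control, Quasi-self-concordance, Oracle complexity.

## 1. Introduction

We consider the problem

$$\min_{x\in\mathbb R^d}f(x)\tag{1.1}$$

and iterations of the form

$$x_{k+1}=x_k-\alpha_k(G_k+\lambda_kI)^{-1}g_k,\tag{1.2}$$

where $g=\nabla f$, $G=\nabla^2f$, $g_k=g(x_k)$ and $G_k=G(x_k)$. Only the two scalars $\alpha_k$ and $\lambda_k$ are free. For $\alpha_k=1$, (1.2) is the linearly implicit Euler step of size $1/\lambda_k$ for

$$\frac{dx}{dt}=-\nabla f(x).\tag{1.3}$$

Brown and Bartholomew-Biggs [4] based their IMPBOT method on this observation. Luo [12] replaced the Euler formula by an L-stable singly diagonally implicit Runge-Kutta formula, controlled $\lambda_k$ by the Armijo criterion, and analyzed the global and superlinear convergence of the resulting LRKOPT method. The question behind this work is whether integrating (1.3) is an efficient way to minimize $f$.

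We study it for convex $f\in C^3$ that are *quasi-self-concordant* with a constant $M>0$:

$$|D^3f(x)[u,u,z]|\le M\|z\|\,u^TG(x)u\quad\text{for all }x,u,z.\tag{1.4}$$

This class goes back to Bach [3] and contains the logistic, exponential and soft-max losses. Let $x^\star$ be a minimizer and $f^\star=f(x^\star)$. Let $R\ge\|x_0-x^\star\|$, and let $D\le\infty$ be the largest distance from $x^\star$ to a point of the initial level set. We call $x$ an *$m$-bit solution* if

$$f(x)-f^\star\le2^{-m}\|g_0\|(R+1/M).\tag{1.5}$$

Karimireddy, Stich and Jaggi [11] proved linear convergence of Newton-type methods under related stability conditions. Doikov [7] showed that (1.2) needs $O((1+MD)m)$ steps if $\lambda_k$ is proportional to $\|g_k\|$. See [9, 13] for such rules on other classes. The exponent $2/3$ has been obtained by acceleration: Carmon et al. [5, 6], building on [14], and Doikov [7] give bounds of order $(MR)^{2/3}$ times logarithmic factors. The published bounds known to us contain at least the first power of $m$. Like the recent method [8] for Lipschitz Hessians, these methods update additional vectors. The lower bound of order $(R/r)^{2/3}$ in [6] concerns oracles that see a ball of radius $r$.

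We show that on this class acceleration can be replaced by step size control.

* Given $M$, a descent method of the form (1.2) finds an $m$-bit solution with $O\big((MRm)^{2/3}+m\min\{m,1+\sqrt{MD}\}\big)$ Hessians and linear solves, and logarithmically many gradients per solve (Theorem 3.7).
* For large $MR$ and $C\log(MR)\le m\le MR$, every deterministic method needs $\Omega\big((MRm/\log(MR))^{2/3}\big)$ queries on some function in high dimension, even if a query reveals a whole line (Theorem 4.1).
* LRKOPT can need $\Omega(MR)$ iterations for five bits (Proposition 4.2).

Thus, for $C\log(MR)\le m\le\sqrt{MR}$, the optimal dependence on the accuracy is $m^{2/3}$, and (1.2) attains it. The gain comes from following (1.3) accurately, whereas [12] regards coarse intermediate points as sufficient.

Several ingredients have precedents. We view the steps as inexact proximal steps [18], and use their dissipation as an error indicator, as in [17]. Counting steps by the bending of a path is familiar from interior point methods [19]. Lemma 3.3 uses Glaeser's argument for nonnegative functions [10], and is related to Nesterov's use of convexity to control third derivatives [16]. Gradient descent can also be sped up by step sizes alone [1], through a different mechanism.

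Section 2 describes the method, Section 3 analyzes it, and Section 4 gives the lower bounds. Throughout, $\|\cdot\|$ is the Euclidean norm and $\|z\|_B^2=z^TBz$.

## 2. The ECOPT Method

Let $s=-(G_k+\lambda I)^{-1}g_k$ and $y=x_k+\alpha s$. The vector $\eta=g(y)+\lambda s$ is the residual of $y$ in the implicit Euler equation for (1.3) with time step $\alpha/\lambda$. We accept $y$ if $\eta$ is small in the norm given by $(G(y)+\lambda I)^{-1}$, which discounts stiff components.

A narrow bump of curvature at $y$ could mislead the next step. We therefore choose $\alpha$ by a bisection that moves away from such bumps. The error-controlled method has two absolute constants $\kappa\in(0,\frac12]$ and $\tau\in(0,\frac1{32}]$, which are fixed in Lemma 3.5.

**Algorithm 2.1.** *The ECOPT Method*

**Step 0: Initialize.** Given $M$ and $x_0$ with $g_0\ne0$, set $k=0$ and $\lambda=M\|g_0\|/\tau$.

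**Step 1: Compute the direction.** Solve $(G_k+\lambda I)s=-g_k$.

**Step 2: Search the line.** Start from the bracket $[1-\kappa,1]$. While its length times $M\|s\|$ exceeds $\tau$, bisect it and keep a half on which $a\mapsto s^Tg(x_k+as)$ has the smaller increase. Let $\alpha$ be the right end of the last bracket.

**Step 3: Test the error.** Put $y=x_k+\alpha s$ and $\eta=g(y)+\lambda s$. If

$$\eta^T(G(y)+\lambda I)^{-1}\eta\le\tau\lambda/M^2,\tag{2.1}$$

set $x_{k+1}=y$ and $(\lambda_k,\alpha_k,s_k)=(\lambda,\alpha,s)$, increase $k$ by one, and halve $\lambda$. Otherwise double $\lambda$. Go to Step 1.

One pass through Steps 1–3 is called a *trial*.

The exponent $2/3$ has the following informal explanation. Along the flow, each turn of the trajectory lowers $\|g\|^2$. We shall show that the rejected trials are paid for by this loss, so that $\sum\lambda_k^2\lesssim M^2\|g\|^2$. Among $n$ steps with comparable gradients, most then have length at least of order $\sqrt n/M$. Together they cover a distance of order $n^{3/2}/M$.

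## 3. Analysis of the ECOPT Method

In this section $f$ is convex, satisfies (1.4) and has a minimizer. By rescaling $x$ we may assume $M=1$. Multiplying $f$ by a positive number multiplies every $\lambda$ by that number and leaves the iterates unchanged. Until the end of Lemma 3.5, $C$ denotes absolute constants that are independent of $\kappa$ and $\tau$.

Integrating (1.4) gives

$$e^{-\|z\|}G(y)\preceq G(y+z)\preceq e^{\|z\|}G(y),\tag{3.1}$$

$$e^{-\|z\|}z^TG(y)z\le f(y+z)-2f(y)+f(y-z)\le e^{\|z\|}z^TG(y)z.\tag{3.2}$$

If $B\succ0$, $0\preceq H\preceq B$ and $-\beta H\preceq X\preceq\beta H$, then

$$\|Xz\|_{B^{-1}}\le\beta\,(z^THz)^{1/2}.\tag{3.3}$$

A *tilt* is a nonnegative function $F$ that differs from $f$ by an affine function. For a tilt $F$ and $B=G(y)+\lambda I$,

$$F(y)\le\varepsilon\le\lambda\quad\Longrightarrow\quad\|\nabla F(y)\|_{B^{-1}}\le3\sqrt\varepsilon.\tag{3.4}$$

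Indeed, if $\|z\|_B=\sqrt\varepsilon$, then $\|z\|\le1$ and $0\le F(y+z)\le\varepsilon+\nabla F(y)^Tz+e\varepsilon/2$.

Put $h_k=\alpha_k/\lambda_k$ and $u_k=\lambda_ks_k$, so that $x_{k+1}=x_k+h_ku_k$. Let $\hat x_k$ minimize

$$\Phi_k(y)=f(y)+\|y-x_k\|^2/(2h_k).$$

Define

$$p_k=g(\hat x_k)=(x_k-\hat x_k)/h_k,\qquad F_k(y)=f(y)-f(\hat x_k)-p_k^T(y-\hat x_k).$$

Each $F_k$ is a tilt.

**Lemma 3.1.** *A trial with $g_k^T(G_k+\lambda I)^{-1}g_k\le\tau^2\lambda$ is accepted. Every accepted step satisfies*

$$\Phi_k(x_{k+1})-\Phi_k(\hat x_k)=F_k(x_{k+1})+\tfrac12h_k\|u_k+p_k\|^2\le\tau\lambda_k,\tag{3.5}$$

$$f(x_k)-f(x_{k+1})\ge\tfrac14h_k\|u_k\|^2.\tag{3.6}$$

*Proof.* Let $B=G_k+\lambda I$. The hypothesis says that $\|s\|_B^2\le\tau^2\lambda$. Hence $\|s\|\le\tau$, $\alpha=1$ and $\eta=g(x_k+s)-g_k-G_ks$. By (3.1) and (3.3), $\|\eta\|_{B^{-1}}\le2\tau^2\sqrt\lambda$. Since $G(y)+\lambda I\succeq B/2$, (2.1) holds. In particular, the first trial is accepted and every iteration ends.

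The equality in (3.5) follows by expanding the square and using $x_{k+1}-\hat x_k=h_k(u_k+p_k)$. Now let $B=G_{k+1}+\lambda_kI$. We have $\nabla\Phi_k(x_{k+1})=\eta$ and $1/h_k\ge\lambda_k$. For $\|z\|_B\le\sqrt{\lambda_k}$, (2.1) and (3.1) give

$$\Phi_k(x_{k+1}+z)-\Phi_k(x_{k+1})\ge-\sqrt{\tau\lambda_k}\,\|z\|_B+e^{-1}\|z\|_B^2.$$

The right side is at least $-\tau\lambda_k$, and is positive when $\|z\|_B=\sqrt{\lambda_k}$. Convexity proves (3.5).

Since $\Phi_k(\hat x_k)\le f(x_k)$, the decrease of $f$ is at least $\frac12h_k\|u_k\|^2-\tau\lambda_k$. Here $h_k\|u_k\|^2=\alpha_k\lambda_k\|s_k\|^2$, so (3.6) holds if $\|s_k\|\ge\frac12$. Otherwise (3.1) gives

$$f(x_{k+1})-f(x_k)\le\alpha_k(g_k^Ts_k+s_k^TG_ks_k)=-h_k\|u_k\|^2.\qquad\square$$

Note that (3.5) implies

$$\|u_k+p_k\|^2\le4\tau\lambda_k^2,\qquad\|x_{k+1}-\hat x_k\|^2\le2\tau.\tag{3.7}$$

For $j\ge1$ define the *dissipation*

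$$E_j=\|p_j-p_{j-1}\|^2+\frac2{h_j}\big[F_j(x_j)+F_{j-1}(\hat x_j)\big]\ge0.$$

Put $W_k=\|p_k\|^2+\lambda_k^2$.

**Lemma 3.2.** *We have*

$$\|p_j\|^2+E_j\le\|p_{j-1}\|^2+4\tau\lambda_{j-1}\lambda_j.\tag{3.8}$$

*Moreover $W_{k+1}\le C\tau^{-2}W_k$, and the sequence $\{\lambda_k\}$ is bounded.*

*Proof.* The function $F_{j-1}-F_j$ is affine. It has gradient $p_j-p_{j-1}$ and takes the value $F_{j-1}(\hat x_j)$ at $\hat x_j$. Evaluating it at $x_j$ gives

$$F_{j-1}(x_j)=F_j(x_j)+F_{j-1}(\hat x_j)+h_j(p_j-p_{j-1})^Tp_j.\tag{3.9}$$

Multiplying by $2/h_j\le4\lambda_j$ and using (3.5), we obtain (3.8).

Every trial at $x_{k+1}$ has $\lambda\ge\lambda_k/2$. Since $g_{k+1}=\eta-u_k$, (2.1) gives

$$g_{k+1}^T(G_{k+1}+\lambda I)^{-1}g_{k+1}\le2\|u_k\|^2/\lambda+4\tau\lambda_k.\tag{3.10}$$

By (3.7), $\|u_k\|^2\le2W_k$. Lemma 3.1 shows that the trial is accepted if $\lambda\ge8\sqrt{W_k}/\tau$. Thus $\lambda_{k+1}\le16\sqrt{W_k}/\tau$, and (3.8) gives the bound on $W_{k+1}$.

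Finally, apply (3.4) to the tilt $f-f^\star$ and use (3.6). It follows that every trial with $\lambda\ge9(f(x_0)-f^\star)/\tau^2$ is accepted. $\square$

By itself, (3.1) controls the Hessian only within distance $O(1)$. The next lemma controls it along a segment of any length on which $f$ is nearly affine. Given $x$, $u$ and an interval $J=[t_1,t_2]$, write

$$b_J=\frac{g(x+t_2u)-g(x+t_1u)}{|J|},\qquad A_J=u^Tb_J\ge0.$$

**Lemma 3.3.** *Let $T\ge5$, and let $F$ be a tilt with $F(x+tu)\le1$ for $|t|\le T$. Put $B=G(x)+I$.*

*(a) For $t_1,t_2\in[-1,1]$ and $\|z\|\le1$, we have $C^{-1}B\preceq G(x+t_2u+z)+I\preceq CB$ and*

$$\pm\big(G(x+t_2u+z)-G(x+t_1u)\big)\preceq C\big((|t_2-t_1|/T)^{1/3}+\|z\|\big)B.$$

*(b) For intervals $J'\subset J\subset[-1,1]$,*

$$\|b_{J'}-b_J\|_{B^{-1}}\le C\,\frac{|J|}{|J'|}\Big(\frac{|J|}T\Big)^{1/6}\sqrt{A_J}.$$

*Proof.* By convexity, the slope of $t\mapsto F(x+tu)$ on $[-1,1]$ has modulus at most $1/(T-1)$.

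(a) Let $t_1\ne t_2$, $y_i=x+t_iu$ and $\vartheta=|t_2-t_1|/(T-1)\le\frac12$. Write $y_2=(1-\theta)y_1+\theta y_3$ with $y_3=x\pm Tu$ and $0<\theta\le\vartheta$. Then

$$(1-\theta)F(y_1)+\theta F(y_3)-F(y_2)\le2\vartheta.$$

For every $w$, convexity gives

$$F(y_2\pm w)\le(1-\theta)F\big(y_1\pm w/(1-\theta)\big)+\theta F(y_3).$$

Adding these two inequalities and using (3.2), we get

$$e^{-\|w\|}w^TG(y_2)w\le\frac{e^{2\|w\|}}{1-\theta}\,w^TG(y_1)w+4\vartheta.$$

Taking all $w$ of length $\vartheta^{1/3}$ shows that

$$G(y_2)+I\preceq(1+C\vartheta^{1/3})(G(y_1)+I).$$

The roles of $t_1$ and $t_2$ can be exchanged. This proves (a) for $z=0$, and (3.1) gives the general case.

(b) Let $J=[t_1,t_2]$, $\ell=|J|$ and $t=t_1+\theta\ell\in J$. The function

$$\Psi(z)=(1-\theta)f(x+t_1u+z)+\theta f(x+t_2u+z)-f(x+tu+z)$$

is nonnegative, and $\Psi(0)\le\ell^2A_J$. Put $\sigma=(\ell/T)^{1/3}<1$. By (a), $\nabla^2\Psi(z)\preceq C\sigma B$ for $\|z\|_B\le\sigma$. Hence

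$$0\le\ell^2A_J-\rho\|\nabla\Psi(0)\|_{B^{-1}}+C\sigma\rho^2\qquad(0<\rho\le\sigma).$$

The slope bound gives $\ell A_J\le2/(T-1)\le4/T$. Therefore $\rho=\frac12\ell\sqrt{A_J/\sigma}$ is at most $\sigma$. This choice, or $\rho\to0$ if $A_J=0$, yields

$$\|\nabla\Psi(0)\|_{B^{-1}}\le C\ell\sqrt{\sigma A_J}.$$

Now $\nabla\Psi(0)$ is the error at $t$ of the linear interpolant of $g(x+tu)$ on $J$. Subtracting these errors at the two ends of $J'$ proves (b). $\square$

We call $k$ a *peak of width $q\ge1$* if $k>q$ and

$$\lambda_j\le\lambda_k(1+|j-k|)^{3/4}\qquad\text{for }|j-k|\le q.$$

When studying a peak, we multiply $f$ by a constant so that $\lambda_k=2$. All ratios of parameters are powers of two, so $\lambda_{k-1}\le2$. It follows that $h_{k-1}\ge\frac14$, and that *the trial $\lambda=1$ was made at $x_k$ and rejected*.

**Lemma 3.4.** *For each $T\ge5$ there are $q_T,C_T\ge1$, depending only on $T$, with the following property. Let $k$ be a peak of width $q_T$ with $\lambda_k=2$. If $\tau\le\varepsilon\le1/C_T$ and $\sum_{|j-k|\le q_T}E_j\le\varepsilon$, then*

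$$F_{k-1}(x_k+tu_{k-1})\le C_T\varepsilon\qquad\text{for }|t|\le T.$$

*Proof.* Write $x=x_k$, $u=u_{k-1}$ and $F=F_{k-1}$. Put $t_k=0$ and $t_{j+1}=t_j+h_j$, and let $X$ be the polygon with $X(t_j)=x_j$. Since $h_j\ge\frac14(1+|j-k|)^{-3/4}$, we can choose the integer $q=q_T$ so that $t_{k-q}\le-2T$ and $t_{k+q}\ge2T$.

Call $j$ *active* if $[t_j,t_{j+1}]$ meets $(-2T,2T)$. In this proof, the constants in $O(\cdot)$ depend only on $T$.

For active $j$, the numbers $\lambda_j$ and $1/h_j$ are $O(1)$. Also $t_{j+1}\le O(1)$, because $h_j\le2^{j-k}$ for $j\ge k$. By (3.5), (3.7) and the hypothesis, for active $i$ and $j$,

$$F_j(x_{j+1})=O(\varepsilon),\qquad\|p_i-p_j\|^2=O(\varepsilon),\qquad\|u_i+p_j\|^2=O(\varepsilon).$$

Consequently $\|X(t)-x-tu\|^2=O(\varepsilon)$ for $|t|\le2T$.

We first bound $F$ on the polygon. For active $j$ and $t\in[t_j,t_{j+1}]\cap[-2T,2T]$, convexity gives

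$$F_j(X(t))\le F_j(x_{j+1})+(t_{j+1}-t)E_j/2=O(\varepsilon).$$

Suppose that $j-1$ and $j$ are both active. Then $h_j=O(1)$, so the affine function $F_{j-1}-F_j$ is $O(\varepsilon)$ at $x_j$. By (3.9), $(p_j-p_{j-1})^Tp_j=O(\varepsilon)$. The derivative of $F_{j-1}-F_j$ along an active edge $i$ is therefore

$$(p_j-p_{j-1})^T(u_i+p_j)-(p_j-p_{j-1})^Tp_j=O(\varepsilon).$$

Summing at most $q$ such differences, we obtain $F(X(t))=O(\varepsilon)$ for $|t|\le2T$.

We now pass from the polygon to the line. Write $X(2T)=x+2Tu+z$. Then $\|z\|\le1$ if $C_T$ is large enough. The segment from $X(-\frac14)=x-u/4$ to $X(2T)$ contains $x+\theta z$, where $\theta=1/(8T+1)$. Hence $F(x+\theta z)=O(\varepsilon)$.

Apply (3.2) to the points $x$, $x+\theta z/2$ and $x+\theta z$. Together with (3.1) and $F\ge0$, this gives $z^TG(x)z=O(\varepsilon)$. Applying (3.2) at $x$ then gives $F(x-z)=O(\varepsilon)$. Since $x+Tu$ is the midpoint of $X(2T)$ and $x-z$, we have $F(x+Tu)=O(\varepsilon)$.

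In particular $F(x+u/4)=O(\varepsilon)$. The same argument with $x+u/4$ and $X(-2T)$ bounds $F(x-Tu)$. Convexity completes the proof. $\square$

By (3.8), an accepted step can raise $\|p\|^2$ by about $\tau\lambda^2$. The next lemma shows that a rejection at a peak forces a much larger dissipation nearby.

**Lemma 3.5.** *There are absolute constants $\kappa,\tau,q$ and weights $\gamma_{-q},\dots,\gamma_q\ge0$ with $\sum\gamma_i\le1/(40\tau)$ such that every peak $k$ of width $q$ satisfies*

$$\lambda_k^2\le\sum_{|i|\le q}\gamma_iE_{k+i}.\tag{3.11}$$

*Proof.* Both sides of (3.11) scale in the same way with $f$, so let $\lambda_k=2$. Put $K=320(2q_5+1)$. For a number $T\ge5$ to be chosen, put $q=\max\{q_5,q_T\}$. We show that, for suitable constants, the inequalities

$$\sum_{|i|\le q_5}E_{k+i}\le K\tau,\qquad\sum_{|i|\le q}E_{k+i}\le1/C_T\tag{3.12}$$

together imply that the trial $\lambda=1$ is accepted. This is impossible at a peak.

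Assume (3.12). Write $x,u,F$ as in Lemma 3.4, and put

$$G=G_k,\qquad B=G+I,\qquad\|\cdot\|_*=\|\cdot\|_{B^{-1}},\qquad\varepsilon=C_5K\tau.$$

For small $\tau$, Lemma 3.4 gives $F(x+tu)\le\varepsilon$ for $|t|\le5$ and $F(x+tu)\le1$ for $|t|\le T$. Thus Lemma 3.3 applies, and $|J|A_J\le\varepsilon/2$ for every interval $J\subset[-1,1]$. Let $b=b_{[-1,1]}$. By (3.4) and Lemma 3.3(a), $\|b\|_*\le C\sqrt\varepsilon$.

*The Hessian at $x$ reproduces the secant.* Express the brackets of the search that produced $x$ in the variable $t=(a-\alpha_{k-1})/\lambda_{k-1}$, and discard those longer than $1$. If none remains, then $\|u\|\le\tau$, and we use the single interval $[0,1]$ instead. In either case we obtain intervals

$$[-1,1]\supset J_0\supset\dots\supset J_n\ni0,$$

each half as long as its predecessor, with

$$|J_0|\ge\kappa/2,\qquad A_{J_n}\le\dots\le A_{J_0}\le\varepsilon/\kappa,\qquad|J_n|\,\|u\|\le\tau.$$

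Lemma 3.3(b) gives

$$\|b_{J_0}-b\|_*\le C\kappa^{-1}T^{-1/6}\sqrt\varepsilon,\qquad\|b_{J_{i+1}}-b_{J_i}\|_*\le C(2^{-i}/T)^{1/6}\sqrt{\varepsilon/\kappa}.$$

On $J_n$ the Hessian lies between $e^{-\tau}G$ and $e^\tau G$. Hence $u^TGu\le2\varepsilon/\kappa$, and (3.3) gives $\|Gu-b_{J_n}\|_*\le C\tau\sqrt{\varepsilon/\kappa}$. Summing these bounds, we find

$$\|Gu-b\|_*\le C\beta\sqrt\varepsilon,\qquad\beta=(T^{-1/6}+\tau)/\kappa.$$

We shall have $\beta\le1$. Applying Lemma 3.3(b) also to $[0,\alpha]\subset[-1,1]$, we obtain for every $\alpha\in[\frac12,1]$

$$\|Gu\|_*\le C\sqrt\varepsilon,\qquad\|g(x+\alpha u)-g_k-\alpha Gu\|_*\le C\beta\sqrt\varepsilon.\tag{3.13}$$

*The new direction is close to $u$.* Let $s=-B^{-1}g_k$ and $w=s-u$, so that $Bw=-(g_k+u)-Gu$. The previous test (2.1) and $\lambda_{k-1}\le2$ give $\|g_k+u\|_*^2\le4\tau$. Therefore

$$\|w\|_B\le C\sqrt\varepsilon,\qquad\|Gs\|_*\le C\sqrt\varepsilon.$$

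For small $\tau$ we have $\|w\|\le1$, and Lemma 3.3(a) with (3.3) gives

$$\|g(x+\alpha s)-g(x+\alpha u)-\alpha Gw\|_*\le C(T^{-1/3}+\sqrt\varepsilon)\sqrt\varepsilon.\tag{3.14}$$

*The test is passed.* The residual of the trial is

$$\eta=\big[g(x+\alpha s)-g_k-\alpha Gs\big]-(1-\alpha)Gs,$$

where $1-\alpha\le\kappa$. By (3.13), (3.14) and Lemma 3.3(a),

$$\eta^T(G(x+\alpha s)+I)^{-1}\eta\le C\,C_5K\tau\,(\kappa+\beta+\sqrt\varepsilon)^2.$$

The factor $CC_5K$ does not depend on $\kappa$, $T$ or $\tau$. Choose first $\kappa$ small, then $T$ large, and then $\tau$ small. In this way the right side is at most $\tau$, all the preceding smallness conditions hold, and $4C_T(2q+1)\le1/(80\tau)$.

Thus one inequality in (3.12) fails, and

$$\lambda_k^2=4\le\frac4{K\tau}\sum_{|i|\le q_5}E_{k+i}+4C_T\sum_{|i|\le q}E_{k+i}.$$

The weights have sum at most $1/(80\tau)+1/(80\tau)$. $\square$

From now on $\kappa$, $\tau$ and $q$ are fixed, and the positive constants $c$ and $C$ may depend on them.

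**Lemma 3.6.** *For every $k_0\ge0$,*

$$\sum_{k\ge k_0}\lambda_k^2+\sup_{k\ge k_0}W_k\le CW_{k_0}.\tag{3.15}$$

*Proof.* Fix $k_1>k_0$ and let $S=\sum_{k=k_0}^{k_1}\lambda_k^2$. Summing (3.8) gives

$$\|p_{k_1}\|^2+\sum_{j=k_0+1}^{k_1}E_j\le\|p_{k_0}\|^2+4\tau S.\tag{3.16}$$

For each $j\in[k_0,k_1]$, choose $k\in[k_0,k_1]$ maximizing $\lambda_k(1+|k-j|)^{-3/4}$. Then $\lambda_j^2\le\lambda_k^2(1+|k-j|)^{-3/2}$. Since $\sum_{i\in\mathbb Z}(1+|i|)^{-3/2}<5$, the sum $S$ is at most five times the sum of $\lambda_k^2$ over the chosen indices.

The inequality $1+|i-j|\le(1+|i-k|)(1+|k-j|)$ shows that a chosen $k$ satisfies $\lambda_i\le\lambda_k(1+|i-k|)^{3/4}$ for all $i\in[k_0,k_1]$. Hence it is a peak of width $q$ if $k_0+q<k\le k_1-q$.

Let $S'$ be the sum of $\lambda_k^2$ over the first $q+1$ and the last $q$ indices of $[k_0,k_1]$. By (3.11) and (3.16),

$$S\le\frac{\|p_{k_0}\|^2+4\tau S}{8\tau}+5S',\qquad\text{so}\qquad S\le\frac{\|p_{k_0}\|^2}{4\tau}+10S'.$$

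By Lemma 3.2, the first indices contribute at most $CW_{k_0}$ to $S'$, and the last ones contribute a bounded amount. Thus $\sum\lambda_k^2<\infty$, and the contribution of the last indices tends to zero as $k_1\to\infty$. This bounds the sum in (3.15), and (3.16) then bounds the supremum. $\square$

We can now prove the main result.

**Theorem 3.7.** *There are absolute constants $\kappa,\tau,C$ with the following property. Let $f\in C^3(\mathbb R^d)$ be convex, satisfy (1.4), and have a minimizer $x^\star$ with $\|x_0-x^\star\|\le R$. Then Algorithm 2.1 generates nonincreasing values $f(x_k)$. For every $m\ge1$ it finds an $m$-bit solution within*

$$C\Big((MRm)^{2/3}+m\min\big\{m,\,1+\sqrt{MD}\big\}\Big)\tag{3.17}$$

*trials. Each of these trials uses two linear solves, one Hessian and at most $C\log(2+MR+m)$ gradients.*

*Proof.* Again let $M=1$. Put $\delta_k=f(x_k)-f^\star$ and $R_k=\|x_k-x^\star\|$. Monotonicity follows from (3.6).

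From $F_k(x^\star)\ge0$ and $x_k-\hat x_k=h_kp_k$ we get

$$\|\hat x_k-x^\star\|^2\le R_k^2-2h_k(\Phi_k(\hat x_k)-f^\star).$$

In particular $\|\hat x_k-x^\star\|\le R_k$. Together with (3.5) and (3.7), this gives

$$R_{k+1}\le R_k+1,\qquad R_{k+1}^2\le R_k^2-2h_k\delta_{k+1}+2R_k+2.\tag{3.18}$$

Thus $R_k\le\min\{R+k,D\}$.

Let $w_k=\sup_{j\ge k}W_j$. This sequence is nonincreasing, and $W_k\le w_k\le CW_k$ by Lemma 3.6. Since $\|p_0\|\le\|g_0\|$, we also have $w_0\le C\|g_0\|^2$. For $i\ge1$, let *phase $i$* consist of the indices with $w<w_k\le4w$, where $w=4^{-i}w_0$.

Consider $n$ consecutive indices of this phase. By (3.15), at least $n/2$ of them satisfy $\lambda_k^2\le Cw/n$. Call these indices *good*. If $n$ exceeds an absolute constant, a good index has $\|p_k\|^2=W_k-\lambda_k^2\ge cw$, and hence $\|u_k\|^2\ge cw$ by (3.7). It follows from (3.6) that

$$h_k\ge c\sqrt{n/w},\qquad\delta_k-\delta_{k+1}\ge c\sqrt{nw}.$$

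Each of the first $\lfloor n/4\rfloor$ good indices is followed by at least $n/4$ others, so it has $\delta_{k+1}\ge cn\sqrt{nw}$. Therefore, whatever the value of $n$,

$$n^3\le C\Big(1+\sum h_k\delta_{k+1}\Big),\tag{3.19}$$

where the sum runs over these $n$ indices.

Suppose that $0,\dots,N-1$ lie in the first $P$ phases, with $n_i$ of them in phase $i$. Hölder's inequality, (3.19) and (3.18) give

$$N^3\le P^2\sum_{i=1}^Pn_i^3\le CP^2\Big(P+R^2+N\big(1+\min\{R+N,D\}\big)\Big).$$

Using each term of the minimum in turn, we obtain

$$N\le C\Big((PR)^{2/3}+P\min\{P,1+\sqrt D\}\Big).\tag{3.20}$$

Thus there is a first index $N$ beyond phase $P$, and it satisfies (3.20). At this index $\sqrt{W_N}\le C2^{-P}\|g_0\|$. Since $F_N(x^\star)\ge0$,

$$\delta_{N+1}\le F_N(x_{N+1})+p_N^T(x_{N+1}-x^\star)\le\sqrt{W_N}\,(R+N+2)\le C2^{-P}P^2\|g_0\|(R+1).$$

Taking $P=\lceil2m+C'\rceil$ with a large absolute constant $C'$ gives (1.5).

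The number of rejections before $x_{N+1}$ is $N+\log_2(\lambda_N/\lambda_0)$. By (3.15), this is at most $N+C$, which proves (3.17).

Finally, (3.10) shows that every trial direction at $x_{k+1}$ satisfies $\|s\|^2\le8\|s_k\|^2+8\tau$. Also $\|s_k\|\le2(R_k+R_{k+1})$. Hence Step 2 needs at most $C\log(2+R+N)\le C\log(2+R+m)$ gradients. $\square$

The local behavior sought in [12] is retained.

**Theorem 3.8.** *Under the assumptions of Theorem 3.7, if $G(x^\star)\succ0$, then $x_k$ converges q-superlinearly to $x^\star$.*

*Proof.* The minimizer is unique and $f(x_k)\to f^\star$, so $x_k\to x^\star$. Then $\|s_k\|\le\|G_k^{-1}\|\,\|g_k\|\to0$, and Step 2 eventually returns $\alpha_k=1$. By (3.15), $\lambda_k\to0$. For large $k$,

$$x_{k+1}-x^\star=(G_k+\lambda_kI)^{-1}\big[G_k(x_k-x^\star)-g_k+\lambda_k(x_k-x^\star)\big]=o(\|x_k-x^\star\|).\qquad\square$$

## 4. Worst-Case Tests

We first compare ECOPT with all deterministic methods. A *line query* specifies a line, depending on the earlier answers, and returns the value and all derivatives of $f$ at every point of that line. The output of a method must lie on a queried line. After the evaluation at $x_0$, each trial of ECOPT requires one line query.

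The proof below uses a chain function and a resisting oracle, as in [2, 15]. Its links act as levers, which keeps all coordinates of the minimizer equal while the forces decay geometrically.

**Theorem 4.1.** *There are absolute constants $c,C>0$ with the following property. Let $MR\ge C$ and $C\log(MR)\le m\le MR$. There is an integer*

$$N\ge c\Big(\frac{MRm}{\log(MR)}\Big)^{2/3}$$

*such that, for every deterministic method in dimension $N(2N+1)$, some smooth strongly convex $f$ satisfies (1.4) and $\|x_0-x^\star\|\le R$, and has no $m$-bit solution on the first $N$ queried lines.*

*Proof.* Take $x_0=0$. Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. Define $\psi$ by $\psi''(t)=\chi(t)e^t$ and $\psi=0$ on $(-\infty,1]$. Then $|\psi'''|\le\psi''+C$.

Let $n,N\ge2$ be integers, and put $\theta=1+1/n$ and $\rho=(1+2/n)^{-1}$. We have $\psi'(1)=0$ and $\psi'(t)\ge e^t-e^2$. Hence there is $t_*\in[1,C\log n]$ with $\psi'(t_*)=n^2t_*$. Put $Y=nt_*$.

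Split the space into fixed orthogonal subspaces $V_1,\dots,V_N$ of dimension $2N+1$, and let $x^{(i)}$ be the component of $x$ in $V_i$. For unit vectors $v_i\in V_i$, put $\ell_i(x)=\theta v_i^Tx-v_{i+1}^Tx$ and

$$f(x)=-nYv_1^Tx+\sum_{i=1}^{N-1}\rho^i\psi(\ell_i(x))+\frac12\sum_{i=1}^N\omega_i\|x^{(i)}\|^2,\tag{4.1}$$

where $\omega_i=\rho^i$ for $i<N$ and $\omega_N=n\rho^{N-1}$.

We have $|\ell_i(z)|\le2\|z\|$ and

$$\sum_i\rho^i\ell_i(u)^2\le12\sum_i\omega_i\|u^{(i)}\|^2.$$

With the bound on $\psi'''$, this shows that (4.1) satisfies (1.4) with an absolute constant $M_0\ge1$. After rescaling $x$, we may assume $M=M_0$.

The minimizer is $x^\star=Y\sum_iv_i$. Indeed, $\ell_i(x^\star)=t_*$ and $\psi'(t_*)=nY$. The derivative along $v_i$, for $i<N$, is therefore

$$\rho^iY(n\theta-n/\rho+1)=0,$$

and the derivative along $v_N$ is $Y(\omega_N-n\rho^{N-1})=0$. Thus $\|x^\star\|=Y\sqrt N$. Also $\|g_0\|=nY$.

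When the method submits its $k$th line, choose $v_k\in V_k$ orthogonal to all points of the first $k$ lines. This imposes at most $2k$ linear conditions. In the final function, $\ell_i=0$ on the $k$th line for every $i\ge k$, so the corresponding terms of (4.1) vanish near that line. The $k$th answer therefore depends only on $v_1,\dots,v_k$, and the construction is consistent.

Every point $x$ on the first $N$ lines has $v_N^Tx=0$. Since $f$ minus its quadratic term is convex,

$$f(x)-f^\star\ge\tfrac12\omega_NY^2\ge e^{-2N/n}\|g_0\|.$$

Now choose

$$n=\Big\lfloor c_1\big(R/(\sqrt m\log R)\big)^{2/3}\Big\rfloor,\qquad N=\lfloor mn/6\rfloor,$$

with a small absolute constant $c_1$. The hypotheses ensure that $n,N\ge2$, that $Y\sqrt N\le R$, and that $N$ has the stated size. They also give $2^{-m/2}(R+1)\le1$. Hence

$$e^{-2N/n}\ge e^{-m/3}>2^{-m/2}\ge2^{-m}(R+1/M_0),$$

so (1.5) fails at $x$. $\square$

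For $m\le\sqrt{MR}$, the bound (3.17) is $O((MRm)^{2/3})$. On the common range, Theorems 3.7 and 4.1 thus differ by a factor $O(\log^{2/3}(MR))$, which does not depend on the accuracy.

We next test LRKOPT [12, Algorithm 2.2]. Its step is $s=-\varphi(\lambda,G)g$, where

$$\varphi(\lambda,\mu)=\frac{\lambda+r^2\mu}{(\lambda+r\mu)^2},\qquad r=1\pm\frac{\sqrt2}2.$$

It starts from $\lambda=\min\{\|g_0\|,10\}$. If the Armijo criterion with constant $10^{-4}$ holds, it accepts the step and halves $\lambda$. Otherwise it multiplies $\lambda$ by four.

**Proposition 4.2.** *For either value of $r$ there is a constant $M$ such that, for all large $R$, LRKOPT needs $\Omega(MR)$ iterations to find a $5$-bit solution for some strongly convex function on $\mathbb R^2$ satisfying (1.4) and $\|x_0-x^\star\|\le R$.*

*Proof.* For $0\le\mu\le1$ we have $\lambda/(\lambda+2)^2\le\varphi(\lambda,\mu)\le1/\lambda$. In particular, $\bar z=\varphi(\frac52,1)/\varphi(10,1)>1$. Choose a smooth $f_2$ with $f_2''>0$, with $f_2''$ constant outside a compact set, and with

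$$f_2(0)=f_2(1)=0,\qquad f_2''(0)=f_2''(1)=1,\qquad f_2(\bar z)\ge50,$$

$$f_2'(0)=-1/\varphi(10,1),\qquad f_2'(1)=1/\varphi(5,1).$$

These data are compatible with strict convexity because $f_2'(0)<0<f_2'(1)$. Put $L=R-1\ge10$, and start at the origin for

$$f(y,z)=5(y-L)^2/L+f_2(z).$$

This function satisfies (1.4) with $M=\sup|f_2'''|/f_2''$, which is independent of $R$. Its minimizer lies within distance $R$, and $10\le\|g_0\|\le18$.

As long as $0\le y\le L/2$, the following cycle repeats. The trial $\lambda=10$ moves $z$ from $0$ to $1$, and the trial $\lambda=5$ moves it back. Both are accepted, since the first term of $f$ falls by at least $\frac56$ while $|g^Ts|\le35$. The trial $\lambda=\frac52$ moves $z$ to $\bar z$ and lowers the first term by at most $40$. It is rejected, and $\lambda$ returns to $10$.

Each iteration increases $y$ by at most $2$. During the first $\lfloor L/4\rfloor$ iterations we therefore have $f-f^\star\ge5L/4$. For large $R$ this exceeds $2^{-5}\|g_0\|(R+1/M)$. $\square$

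Some limitations remain. ECOPT needs a valid constant $M$. The proof shows that suitable $\kappa$ and $\tau$ exist but gives no practical values, and we report no numerical experiments. We have not closed the logarithmic gap between Theorems 3.7 and 4.1, and we do not know whether the second term of (3.17) can be reduced to $O(m)$. The upper bound is proved for the Euler direction only, and its extension to the two-stage formulas of [12] is open.

## References

[1] J.M. Altschuler and P.A. Parrilo, Acceleration by stepsize hedging II: Silver stepsize schedule for smooth convex optimization, arXiv:2309.16530.

[2] Y. Arjevani, O. Shamir and R. Shiff, Oracle complexity of second-order methods for smooth convex optimization, *Math. Program.*, **178** (2019), 327-360.

[3] F. Bach, Self-concordant analysis for logistic regression, *Electron. J. Stat.*, **4** (2010), 384-414.

[4] A.A. Brown and M.C. Bartholomew-Biggs, Some effective methods for unconstrained optimization based on the solution of systems of ordinary differential equations, *J. Optim. Theory Appl.*, **62** (1989), 211-224.

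[5] Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin and A. Sidford, Optimal and adaptive Monteiro-Svaiter acceleration, *NeurIPS*, (2022).

[6] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y.T. Lee, A. Sidford and K. Tian, Acceleration with a ball optimization oracle, *NeurIPS*, (2020).

[7] N. Doikov, Minimizing quasi-self-concordant functions by gradient regularization of Newton method, arXiv:2308.14742.

[8] N. Doikov, Primal acceleration of Newton's method, arXiv:2608.21359.

[9] N. Doikov, K. Mishchenko and Yu. Nesterov, Super-universal regularized Newton method, arXiv:2208.05888.

[10] G. Glaeser, Racine carrée d'une fonction différentiable, *Ann. Inst. Fourier*, **13** (1963), 203-210.

[11] S.P. Karimireddy, S.U. Stich and M. Jaggi, Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients, arXiv:1806.00413.

[12] X.L. Luo, Singly diagonally implicit Runge-Kutta methods combining line search techniques for unconstrained optimization, *J. Comput. Math.*, **23** (2005), 153-164.

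[13] K. Mishchenko, Regularized Newton method with global $O(1/k^2)$ convergence, arXiv:2112.02089.

[14] R.D.C. Monteiro and B.F. Svaiter, An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods, *SIAM J. Optim.*, **23** (2013), 1092-1125.

[15] A.S. Nemirovski and D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, (1983).

[16] Yu. Nesterov, Implementable tensor methods in unconstrained convex optimization, *Math. Program.*, **186** (2021), 157-183.

[17] R.H. Nochetto, G. Savaré and C. Verdi, A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations, *Comm. Pure Appl. Math.*, **53** (2000), 525-589.

[18] R.T. Rockafellar, Monotone operators and the proximal point algorithm, *SIAM J. Control Optim.*, **14** (1976), 877-898.

[19] G. Sonnevend, J. Stoer and G. Zhao, On the complexity of following the central path of linear programs by linear extrapolation II, *Math. Program.*, **52** (1991), 527-553.
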